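# The Price of Exact Line Search in Byzantine-resilient Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ByRDiE algorithm of Yang and Bajwa trains a model over a network with Byzantine nodes by spending $T$ screened iterations on one coordinate at a time. The parameter $T$ has been viewed as a way of trading consensus against speed. This paper asks whether it also determines how accurately the network learns, and shows that it does. For a risk with condition number $\kappa$ in dimension $P$, passing from finite $T$ to exact line search ($T\to\infty$) multiplies the worst-case limiting excess risk by
$$\Theta\big(\kappa\min\{\kappa,P\}\log^2(e+P/\kappa)\big).$$
One Byzantine node out of four suffices to attain this factor. If the coordinates are drawn unpredictably, the factor falls to $\Theta(\kappa)$. In Gaussian linear regression with equicorrelated features and a constant fraction of attackers, finite $T$ is stable with $O(P)$ samples per node. Exact line search needs $\Theta(P^3)$ samples per node, however large the network, and with fewer it can be driven to infinity.

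**Index Terms:** Byzantine failure, coordinate descent, decentralized learning, excess risk, line search

## I. Introduction

A learning algorithm is judged by the statistical risk of the model it returns. When the training data are spread over a network, nodes cooperate in the hope of reaching a smaller risk than they could reach alone. Cooperation also exposes them to Byzantine nodes, which may send arbitrary messages.

ByRDiE [1] defends against such nodes by reducing the learning problem to scalar subproblems, one per coordinate, and running $T$ iterations of a resilient scalar method on each. It is analyzed in [1] for $T=1$ and for $T\to\infty$. Both versions are reported there to be consistent as the local sample size grows, and the choice between them is discussed in terms of communication and early disagreement.

We ask a different question: *does solving each subproblem more thoroughly change the damage that attackers can do in the long run?* Their influence on any one subproblem is small. We show that exact line search lets them accumulate this influence across subproblems, and we determine by how much.

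### A. Related Works

Scalar optimization with trimming was studied in [2]–[4], and [5] gives a gradient-based successor of ByRDiE. For gradient methods with a server, order-optimal statistical rates and tight error floors are known [6]–[9]. These works do not treat line search. Our bound for finite $T$ has the same form as theirs and serves as the baseline.

Inexact coordinate descent is analyzed by Tappenden, Richtárik, and Gondzio [10] for random coordinates and updates that never increase the objective. Gaïffas and Merad [11] bound the error of coordinate gradient descent with robustly estimated partial derivatives. Both give upper bounds. We know of no matching lower bound for the error floor of exact line search, and of no proof that it exceeds the floor of gradient descent.

Without errors, the coordinate order is known to affect *speed*. Sun and Ye [12] show that cyclic coordinate descent can be $P^2$ times slower than its randomized version, and Section IV uses their matrix. Logarithmic factors in cyclic methods go back to Oswald [13]. Cheung and Cole [14] obtain such a factor for nonquadratic functions through a dyadic decomposition, which we borrow for our upper bound. Our main lower bound uses the interpolation theorem of [15], which was used in [16] to find cycles of first-order methods.

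### B. Our Contributions

Define
$$\Lambda(\kappa,P):=\kappa\min\{\kappa,P\}\log^2(e+P/\kappa).$$
Our first contribution is the worst-case limiting excess risk of ByRDiE under additive gradient noise, with matching upper and lower bounds (Theorem 4). In the table, $N$ is the local sample size, $\sigma^2$ the noise variance, and $\mu$ the strong convexity constant.

| Inner loop | Coordinate order | Worst-case limiting excess risk |
|---|---|---|
| any finite $T$ | any permutations | $\Theta(1)\cdot\sigma^2/(\mu N)$ |
| $T\to\infty$ | unpredictable, i.i.d. | $\Theta(\kappa)\cdot\sigma^2/(\mu N)$ |
| $T\to\infty$ | any fixed permutation | $\Theta(\Lambda(\kappa,P))\cdot\sigma^2/(\mu N)$ |

The upper bounds hold on every network allowed in [1], with constants depending on its size. The lower bounds hold already on complete graphs. For $\kappa\le\sqrt P$, the last row persists for stretched-exponentially many sweeps under *any* predetermined sequence of permutations.

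Our second contribution shows that the effect occurs in a standard statistical model. In linear regression, it raises the local sample size needed for stability from $O(P)$ to $\Theta(P^3)$ (Theorem 5).

### C. Notation and Organization

We write $[w]_k$ for the $k$-th entry of $w$, $\partial_k$ for the corresponding partial derivative, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $c_\alpha,C_\alpha$ depend only on $\alpha$. We abbreviate $\Lambda(\kappa,P)$ to $\Lambda$.

Section II sets up the problem. Section III states the general results, Section IV treats regression, and Section V concludes. All proofs are in the appendices.

## II. Problem Formulation

A directed network has $M$ nodes. Each nonfaulty node $j$ holds $N$ i.i.d. samples, and $f_j(w)$ is its average loss at $w\in\mathbb R^P$. The statistical risk is $F=\mathbb E f_j$, its minimizer is $w^*$, and the excess risk is $\mathcal E(w)=F(w)-F(w^*)$.

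**Assumption 1.** $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa:=L/\mu\ge2$.

**Assumption 2.** Almost surely, each $f_j$ has a Lipschitz gradient and is uniformly strongly convex along coordinate lines. These constants may depend on the data.

### A. Byzantine Failure Model

There are $b\ge1$ Byzantine nodes, which may collude and know all the data. The set $J'$ of nonfaulty nodes has size $n=M-b$. We adopt the connectivity condition of [1].

**Assumption 3.** After deleting the Byzantine nodes and up to $b$ further incoming edges at each remaining node, there are always at least $b+1$ nodes from which every remaining node can be reached.

By *the complete graph* we always mean one with $M\ge3b+1$, which satisfies this assumption.

### B. Problem Statement

We seek the largest excess risk that attackers can sustain as the number of outer iterations grows, as a function of $T$, the coordinate order, $\kappa$, and $P$.

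## III. The Limiting Error of ByRDiE

### A. Algorithmic Details

All nodes start at $0$. Outer iteration $r$, called a *sweep*, visits the coordinates in the order of some permutation. For coordinate $k$, the nodes perform inner iterations $t=1,\dots,T$. In each one, node $j$ discards the $b$ largest and $b$ smallest values received from its neighbors $\mathcal N_j$. With $\mathcal N_j^*$ the remaining neighbors, it sets
$$[w_j]_k\leftarrow\frac{[w_j]_k+\sum_{i\in\mathcal N_j^*}[w_i]_k}{|\mathcal N_j|-2b+1}-\rho(r+t-1)\,\partial_kf_j(w_j).\tag{1}$$
The step sizes decrease to zero and are not summable.

As in [1], the case $T\to\infty$ means that each inner loop is replaced by its common limit, so we consider attacks under which these limits exist. An execution is then a *path* $w(0),w(1),\dots$, in which step $a$ changes only coordinate $k_a$.

We also study the variant with *unpredictable coordinates*. There, each $k_a$ is drawn uniformly and independently after $w(a-1)$ has been determined, and a sweep means $P$ steps.

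### B. Theoretical Guarantees: The Inner Loop

Fix a coordinate and number all its inner iterations by $m$. Let $z(m)$ and $G(m)$ collect the nonfaulty values and partial derivatives, and let $\rho_m$ be the step size.

**Lemma 1** ([2], [3]; see [1, Sec. III-B]). *Under Assumption 3, one can write $z(m+1)=Y(m)z(m)-\rho_mG(m)$ with row-stochastic matrices satisfying*
$$\big|[Y(m)\cdots Y(m_0)]_{ji}-\pi_i(m_0)\big|\le C_{\mathcal G}\gamma^{m-m_0}.$$
*Here the $\pi(m_0)$ are probability vectors, and $C_{\mathcal G}$ and $\gamma<1$ depend only on the network.*

It follows that $\pi(m)^\top=\pi(m+1)^\top Y(m)$. Hence the average $v(m)=\pi(m)^\top z(m)$ and the spread $\operatorname{osc}z=\max_jz_j-\min_jz_j$ obey
$$v(m+1)=v(m)-\rho_m\pi(m+1)^\top G(m),\tag{2}$$
$$\operatorname{osc}z(m+1)\le C'_{\mathcal G}\Big(\gamma^m\|z(1)\|_\infty+\sum_{i\le m}\gamma^{m-i}\rho_i\|G(i)\|_\infty\Big).\tag{3}$$

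On the complete graph, let $\Pi$ be the set of probability vectors on $J'$ with entries at most $1/q$, where $q=n-b$. On other graphs, let $\Pi$ be the set of all probability vectors on $J'$.

**Definition 1.** A point $w$ is *$k$-admissible* if $\sum_j\pi_j\partial_kf_j(w)=0$ for some $\pi\in\Pi$. A path is *admissible* if $w(a)$ is $k_a$-admissible for every $a\ge1$.

**Lemma 2.** *Let Assumptions 2 and 3 hold.*

1. *The representation in Lemma 1 can be chosen with all $\pi(m)\in\Pi$.*
2. *If an inner loop for coordinate $k$ converges to a common point $w$, then $w$ is $k$-admissible.*
3. *On the complete graph, let $w$ be $k$-admissible and let all Byzantine nodes keep broadcasting $[w]_k$. Given $\eta>0$ and a bound on the initial values, there are $\eta'>0$ and $T_0$ with the following property. If the other coordinates at each nonfaulty node are within $\eta'$ of those of $w$, then all nonfaulty values are within $\eta$ of $[w]_k$ after any $T\ge T_0$ iterations.*

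Thus, on the complete graph, the executions with $T\to\infty$ are exactly the admissible paths. Attackers enforce a path simply by announcing it. By induction on part 3, any finite piece of the path is also followed to any desired accuracy by all sufficiently large finite $T$.

Our upper bounds depend on the data through vectors $\epsilon,\beta\in\mathbb R_+^P$ such that, for all $w$ and $k$,
$$\operatorname{dev}_k(w)^2\le\epsilon_k^2+\beta_k^2\,\mathcal E(w),\qquad \operatorname{dev}_k(w):=\max_{\pi\in\Pi}\Big|\sum_j\pi_j\partial_kf_j(w)-\partial_kF(w)\Big|.\tag{4}$$
Every $k$-admissible point satisfies $|\partial_kF(w)|\le\operatorname{dev}_k(w)$.

### C. Theoretical Guarantees: Error for $T\to\infty$

**Theorem 1 (Upper Bounds for Exact Line Search).** *Let Assumptions 1–3 and (4) hold, and consider any attack.*

*(a) If $\|\beta\|^2\le c\mu/\Lambda$, then for any sequence of permutations,*
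$$\mathcal E(w(rP))\le(1-c/\Lambda)^r\,\mathcal E(w(0))+C\Lambda\|\epsilon\|^2/\mu.$$

*(b) If $\beta=0$ and the coordinates are unpredictable, then*
$$\limsup_a\mathbb E\,\mathcal E(w(a))\le\kappa\|\epsilon\|^2/(2\mu),$$
*where the expectation is over the coordinates.*

The proof is in Appendix B. Part (b) follows the standard argument for randomized coordinate descent (cf. [10]). The next theorem shows that neither factor can be improved. Call a path an *$\epsilon$-path* if $|\partial_{k_a}F(w(a))|\le\epsilon_{k_a}$ for all $a\ge1$.

**Theorem 2 (Lower Bounds for Exact Line Search).** *Let $\mu>0$, $\kappa\ge2$, and $P\ge C$. In each case below, there are a function $F$ satisfying Assumption 1, a vector $\epsilon$ of any prescribed positive norm, and an $\epsilon$-path from $0$ with the stated property.*

*(a) For any fixed permutation, $\mathcal E(w(a))\ge c\Lambda\|\epsilon\|^2/\mu$ for all $a$.*

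*(b) For any given sequence of $R$ permutations with $\log(RP)\le cP$,*
$$\mathcal E(w(a))\ge c\,\Lambda\big(\kappa,P/\log(RP)\big)\,\|\epsilon\|^2/\mu\qquad\text{for all }a\le RP.$$

*(c) For unpredictable coordinates, $\liminf_a\mathbb E\,\mathcal E(w(a))\ge c\kappa\|\epsilon\|^2/\mu$.*

If $\kappa\le\sqrt P$ and $R\le\exp(P^{1/3})$, the bound in (b) has the same order as that in (a). Reversing or reshuffling the order according to a fixed plan therefore does not improve the worst case.

Parts (a) and (b) are proved in Appendix C. The attackers make one group of coordinates oscillate, while a second group stays far from its optimal value. The gradient on the second group is always large, but the oscillation makes it vanish on whichever coordinate is being updated. Part (c), proved in Appendix D, uses one oscillating coordinate to push four others uphill.

### D. Theoretical Guarantees: Error for Finite $T$

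**Theorem 3 (No Amplification for Finite $T$).** *Let Assumptions 1–3 and (4) hold with $\|\beta\|^2\le\mu$. For any finite $T$, any permutations, and any attack, the iterate $w_j^r$ of each $j\in J'$ after sweep $r$ satisfies*
$$\limsup_r\mathcal E(w_j^r)\le\|\epsilon\|^2/\mu.$$

The proof is in Appendix E.

### E. What Does the Choice of $T$ Cost?

Consider all problems with loss $F(w)-\xi^\top w$, where $F$ satisfies Assumption 1 and the sample $\xi$ has $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. Define
$$\mathcal R:=\sup_{\text{problem, attack}}\ \mathbb E_{\text{data}}\Big[\limsup_{r\to\infty}\mathbb E_{\text{coordinates}}\,\mathcal E(w_j^r)\Big].$$

**Theorem 4 (Sharp Statistical Error of ByRDiE).** *Fix $\alpha\in(0,1/3)$. On the complete graph with $\alpha M\le b<M/3$, for all $N\ge1$, $\kappa\ge2$, and $P\ge C$,*
$$\mathcal R\asymp\frac{\sigma^2}{\mu N}\times\begin{cases}1,&T\text{ finite},\\ \kappa,&T\to\infty,\text{ unpredictable coordinates},\\ \Lambda(\kappa,P),&T\to\infty,\text{ any fixed permutation},\end{cases}$$
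*with constants depending only on $\alpha$. On any network satisfying Assumption 3, the upper bounds hold with constant $CM$.*

The proof is in Appendix F. The case $M=4$, $b=1$ is included.

A node that ignores the network and minimizes its own $f_j$ has expected excess risk at most $\sigma^2/(2\mu N)$. Cooperation with exact line search can therefore be worse than learning alone by a factor of order $\Lambda$. This factor grows with the dimension even when $\kappa=2$. There is no conflict with the rate in $N$ stated in [1], whose constants depend polynomially on $P$ and $L$.

The theorem also shows that the limits $r\to\infty$ and $T\to\infty$ do not commute. A very large finite $T$ follows the attackers' path for many sweeps. It recovers once the step sizes become too small to solve the subproblems.

## IV. Linear Regression with Correlated Features

Let $x\sim\mathcal N(0,H)$ with $H=I+\mathbf 1\mathbf 1^\top$, so that any two features have correlation $1/2$. Let $y=x^\top w^*+\sigma\nu$, where $\nu$ is an independent standard Gaussian and $\sigma>0$. The loss is $\frac12(y-x^\top w)^2$.

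**Theorem 5 (A Cubic Stability Threshold).** *Consider the complete graph with $\alpha M\le b<M/3$, $P\ge C$, and $M\ge C_\alpha P\log P$. Fix any $w^*$ and any permutation. With probability at least $1-1/P$, the following hold.*

*(a) If $T$ is finite and $N\ge CP$, then $\limsup_r\mathcal E(w_j^r)\le C\sigma^2P/N$ under every attack.*

*(b) If $T\to\infty$ and $N\le c_\alpha P^3$, some attack makes $\mathcal E(w_j^r)$ grow exponentially in $r$.*

*(c) If $T\to\infty$ and $N\ge CP^3$, the supremum of $\limsup_r\mathcal E(w_j^r)$ over attacks lies between $c_\alpha\sigma^2P^3/N$ and $C\sigma^2P^3/N$.*

The proof is in Appendix G. The attack uses $w^*$ and the model parameters, but not the samples. It first lets the network approach $w^*$. It then announces a sinusoidal offset from $w^*$, with a period of $P+1$ steps and a slowly growing amplitude.

## V. Conclusion

Under attack, the length of ByRDiE's inner loop is a statistical parameter. Exact line search costs a factor $\Theta(\Lambda(\kappa,P))$ with a fixed order and $\Theta(\kappa)$ with unpredictable coordinates, and it can make an otherwise stable regression diverge. In Theorem 2(b), the risk is chosen after the permutations. We leave open the case of a fixed risk with random permutations that the attackers learn in advance.

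## Appendix A: Proof of Lemma 2

*Part 1.* Only the complete graph needs an argument. There, each node averages $q$ values. If it retains $u$ Byzantine values, then it discards at least $u$ nonfaulty values on each side. Each retained Byzantine value is thus a convex combination of its own pair of discarded nonfaulty values.

This gives matrices $Y(m)$ whose rows lie in $\Pi$ and whose diagonal entries equal $1/q$. Any two rows satisfy $\sum_i\min\{Y_{ji},Y_{j'i}\}\ge2-n/q>0$, so the products converge geometrically. Their rows are averages of rows of $Y(m_0)$, and hence lie in $\Pi$.

*Part 2.* Suppose $w$ is not $k$-admissible. Since $\Pi$ is compact and convex, $\sum_j\pi_j\partial_kf_j(w)$ has constant sign on $\Pi$ and is bounded away from zero. Then (2) forces $|v(m)|\to\infty$. This is impossible because $v(m)$ is an average of convergent values.

*Part 3.* Let $\varphi_j$ be the $k$-th partial derivative at node $j$, as a function of its $k$-th coordinate. By Assumption 2, its slopes lie in some interval $[c_1,C_1]$ with $c_1>0$. We may take $C_1$ to be a Lipschitz constant for all $\nabla f_j$.

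Once $\rho_mC_1\le1/q$, update (1) is a convex combination of nonfaulty values and the zero of $\varphi_j$. The values are therefore bounded. By (3), their spread and their increments tend to zero, uniformly over the allowed initial conditions with $\eta'\le1$. Consider times at which both are at most $\eta/4$.

Let $S$ consist of the $q$ nodes with smallest $\partial_kf_j(w)$, and let $\bar z_S$ be the average of their values. Admissibility gives $q^{-1}\sum_{j\in S}\varphi_j([w]_k)\le C_1\eta'$.

Suppose $\bar z_S\le[w]_k-\eta/2$. Then every nonfaulty value is at most $[w]_k-\eta/4$, so the Byzantine values are discarded as the $b$ largest. Each $j\in S$ averages its own value with the $q-1$ largest other nonfaulty values, and obtains at least $\bar z_S$. Hence $\bar z_S$ increases by at least
$$\rho_m(c_1\eta/4-C_1\eta')\ge\rho_mc_1\eta/8,$$
provided $\eta'\le c_1\eta/(8C_1)$.

Since $\sum\rho_m=\infty$, the average $\bar z_S$ exceeds $[w]_k-\eta/2$ within a uniformly bounded time. Afterwards it stays above $[w]_k-3\eta/4$, so all nonfaulty values are at least $[w]_k-\eta$. The upper bound is symmetric. ∎

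## Appendix B: Proof of Theorem 1

*(a)* Consider one sweep, relabeled so that step $k$ changes coordinate $k$ by $s_k$. Write $G^k=\nabla F(w(k))$, $\mathcal E_k=\mathcal E(w(k))$, and $d_k=[G^k]_k$. Strong convexity and smoothness give
$$B_k:=\mathcal E_{k-1}-\mathcal E_k+d_ks_k\ge\max\Big\{\frac\mu2s_k^2,\ \frac1{2L}\|G^k-G^{k-1}\|^2\Big\}.$$
Since $d_ks_k\le d_k^2/\mu+B_k/2$, we obtain
$$\mathcal E_k\le\mathcal E_{k-1}-B_k/2+d_k^2/\mu.\tag{5}$$

For an integer interval $I=(l,l']$, the quantity $\|G^{l'}-G^l\|^2$ is at most both $L^2\sum_Is_k^2$ and $|I|\sum_I\|G^k-G^{k-1}\|^2$. It is therefore at most $2L\min\{\kappa,|I|\}\sum_IB_k$.

Following [14], split $(0,k]$ into dyadic intervals of distinct lengths. This writes $d-G^0=\sum_iu^i$, where $[u^i]_k$ is the $k$-th entry of the gradient increment over the interval of length $2^i$, or zero if there is none. Dyadic intervals of equal length are disjoint. With $B=\sum_kB_k$, we get $\|u^i\|^2\le2LB\min\{\kappa,2^i\}$, and so
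$$\|d-G^0\|^2\le2\mu\Lambda_0B,\qquad\Lambda_0:=\kappa\Big(\sum_{1\le 2^i\le P}\sqrt{\min\{\kappa,2^i\}}\Big)^2\in[1,C\Lambda].$$

Hence $2\mu\mathcal E_0\le\|G^0\|^2\le2\|d\|^2+4\mu\Lambda_0B$. Summing (5) now yields
$$\mathcal E_P\le\Big(1-\frac1{4\Lambda_0}\Big)\mathcal E_0+\frac5{4\mu}\|d\|^2.$$

By Lemma 2, (4), and (5),
$$\|d\|^2\le\|\epsilon\|^2+\|\beta\|^2\big(\mathcal E_0+\|d\|^2/\mu\big).$$
If $\|\beta\|^2\le\mu/(16\Lambda_0)$, this gives $\|d\|^2\le\frac{16}{15}(\|\epsilon\|^2+\|\beta\|^2\mathcal E_0)$. Therefore
$$\mathcal E_P\le\Big(1-\frac1{6\Lambda_0}\Big)\mathcal E_0+\frac4{3\mu}\|\epsilon\|^2,$$
and iterating over sweeps proves (a).

*(b)* A step in coordinate $k$ from $w$ ends within $\epsilon_k^2/(2\mu)$ of the minimum of $F$ on that line. This minimum is at most $F(w)-(\partial_kF(w))^2/(2L)$. Averaging over $k$ gives
$$\mathbb E\,\mathcal E(w(a))\le\Big(1-\frac1{\kappa P}\Big)\mathbb E\,\mathcal E(w(a-1))+\frac{\|\epsilon\|^2}{2\mu P},$$
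which proves (b). ∎

## Appendix C: Proof of Theorem 2(a) and (b)

Replacing $F(w)$ by $\mu t^2F(w/t)$ multiplies paths by $t$, tolerances $\epsilon$ by $\mu t$, and excess risks by $\mu t^2$. We may also translate $F$. It thus suffices to take $\mu=1$, any $\epsilon\ne0$, and any starting point.

We use the following case of [15, Theorem 4]. Suppose finitely many pairs $(p_a,g_a)$ satisfy
$$g_a^\top(p_a-p_{a'})\ge\frac1{2K}\|g_a-g_{a'}\|^2\qquad\text{for all }a,a'.\tag{6}$$
Then there is a convex $h$ with $K$-Lipschitz gradient such that $h(p_a)=0$ and $\nabla h(p_a)=g_a$ for all $a$.

**Step 1: A schedule of sign flips.** We construct:

- a partition of the coordinates into $D$ and $E$ with $|D|\ge P/4$;
- vectors $x_a\in\{\pm1\}^E$, where $x_a$ differs from $x_{a-1}$ at most in coordinate $k_a$;
- a pseudometric $d$ on steps, and a number $\ell_0\ge1$.

Put $\delta_a(k)=\min\{d(a,a'):a'\ge1,\ k_{a'}=k\}$. This function is 1-Lipschitz in $a$, and $\delta_a(k_a)=0$. With $C_0=74$, we require two properties.

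**(P1)** The vectors $x_a$ and $x_{a'}$ differ in at least $\frac1{16}\min\{d(a,a'),P\}$ entries.

**(P2)** $|\{k:\delta_a(k)\le\ell\}|\le C_0\ell$ for all $a$ and all $\ell\ge\ell_0$.

Let $\tau(a)$ denote the number of sign flips up to step $a$.

*Fixed permutation.* Relabel so that the order is the natural one. Let $E$ be the odd coordinates, and flip each whenever it is visited. Let $d(a,a')$ be the circular distance between $\tau(a)$ and $\tau(a')$ modulo $2|E|$. This equals the Hamming distance between $x_a$ and $x_{a'}$, which gives (P1).

Coordinate $k$ is visited at the values $\tau\equiv\lceil k/2\rceil\pmod{|E|}$. The count in (P2) is therefore at most $2(2\ell+1)$, and we can take $\ell_0=1$. All objects are periodic in $a$.

*Given sequence of $R$ permutations.* Assign each coordinate independently and uniformly to $D$, $E_0$, or $E_1$, and let $E=E_0\cup E_1$. In sweep $r$, flip each coordinate of $E_{r\bmod2}$ independently with probability $1/2$ when it is visited. Set $d(a,a')=|\tau(a)-\tau(a')|$ and $\ell_0=\lceil96\log(RP)\rceil$. Chernoff bounds give the following.

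- All three classes have size at least $P/4$, except with probability $3e^{-P/72}$.
- Every window of $\ell_0$ consecutive steps within a sweep contains at least $\ell_0/12$ flips, except with probability $RPe^{-\ell_0/48}$. Each such count is $\mathrm{Bin}(\ell_0,1/6)$.
- Given classes of size at least $P/4$, any two states separated by a complete sweep differ in at least $P/16$ entries, except with probability $(RP)^2e^{-P/64}$. To see this, condition on the flips outside that sweep.

As $\log(RP)\le cP$, some outcome has all three properties. Fix it.

If the steps between $a$ and $a'$ meet at most two sweeps, then no coordinate flips twice, so the Hamming distance is $d(a,a')$. Otherwise the third property applies. This proves (P1).

The steps within distance $\ell$ of $a$ form an interval with at most $2\ell+1$ flips. Any $2\ell_0$ consecutive steps contain a window lying within one sweep. The interval thus has length at most $24(2\ell+1)+2\ell_0\le74\ell$, which proves (P2).

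**Step 2: The gradients.** Set
$$U=\frac P{8C_0},\qquad W=\min\{\kappa,U/\ell_0\},\qquad V=W\ell_0,\qquad J=\log(1+U/V).$$
Our hypotheses ensure $U\ge\ell_0$, so $W\ge1$ and $\ell_0\le V\le U$. Define
$$\phi_a(k)=1+\frac{\min\{\delta_a(k),V\}}{\ell_0}\quad(k\in E),\qquad\chi_a(k)=\frac1J\log\Big(1+\frac{\min\{\delta_a(k),U\}}V\Big)\quad(k\in D).$$
Then $1\le\phi_a\le2W$ and $0\le\chi_a\le1$. By (P2), at most $P/8\le|D|/2$ coordinates have $\delta_a(k)\le U$. The mean $\bar\chi_a$ of $\chi_a$ is therefore at least $1/2$.

For a small absolute constant $\eta\in(0,1]$, put $s=\eta J\sqrt{\kappa W}$. In the splitting $\mathbb R^D\times\mathbb R^E$, with entrywise products, let
$$p_a=(0,\ x_a),\qquad g_a=\big(s(\chi_a/\bar\chi_a-\mathbf 1),\ \eta\,x_a\phi_a\big).$$
In both cases of Step 1 there are only finitely many distinct pairs $(p_a,g_a)$.

**Step 3: Verification of (6).** Fix $a,a'$, and let $X$ be the set on which $x_a$ and $x_{a'}$ differ. Put
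$$\ell=\min\{d(a,a'),P\},\qquad\omega=\frac{\ell\min\{\ell,V\}}V,\qquad\Gamma=\sum_{k\in X}\phi_a(k).$$
The left side of (6) equals $2\eta\Gamma$. We claim that
$$\Gamma\ge\frac{|X|}{2\ell_0}\min\Big\{\frac{|X|}{2C_0},V\Big\}\ge cW\omega.\tag{7}$$
If $|X|\ge2C_0\ell_0$, then by (P2) at least half of $X$ has $\delta_a(k)>|X|/(2C_0)$, which gives the first inequality. Otherwise it follows from $\Gamma\ge|X|$. The second inequality follows from (P1).

On $E$, the vectors $\phi_a$ and $\phi_{a'}$ differ in at most $2C_0V$ entries, each by at most $\min\{\ell,V\}/\ell_0$. Thus $\|\phi_a-\phi_{a'}\|^2\le2C_0W^2\omega$. By (7),
$$\|x_a\phi_a-x_{a'}\phi_{a'}\|^2\le8\sum_{k\in X}\phi_a(k)^2+2\|\phi_a-\phi_{a'}\|^2\le CW\Gamma.\tag{8}$$

On $D$, group the coordinates by the integer $i\ge0$ for which
$$V+\min\{\delta_a(k),\delta_{a'}(k)\}\in[2^iV,2^{i+1}V).$$
By (P2), group $i$ has at most $4C_02^iV$ members. Hence
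$$J^2\|\chi_a-\chi_{a'}\|^2\le4C_0\sum_{i\ge0}2^iV\log^2\Big(1+\frac\ell{2^iV}\Big)\le C\omega.\tag{9}$$
For the last inequality, the terms with $2^iV\ge\ell$ sum to at most $2\ell^2/\max\{\ell,V\}=2\omega$. The other terms occur only when $\ell>V$. They equal $\ell\,u^{-1}\log^2(1+u)$ along a geometric sequence of values $u>1$, and so sum to at most $C\ell=C\omega$.

Since $0\le\chi\le1$ and $\bar\chi\ge1/2$, we also have $\|\chi_a/\bar\chi_a-\chi_{a'}/\bar\chi_{a'}\|\le6\|\chi_a-\chi_{a'}\|$. Combining this with (7)–(9) gives
$$\|g_a-g_{a'}\|^2\le C\Big(\eta^2W+\frac{s^2}{WJ^2}\Big)\Gamma\le C\eta^2\kappa\Gamma.$$
Thus (6) holds with $K=\kappa-1\ge\kappa/2$ once $\eta$ is small enough.

**Step 4: The risk and the path.** Let $h$ be the interpolating function, and let $Q$ be the orthogonal projection onto the complement of $(\mathbf 1,0)$. Define
$$F(w)=\tfrac12\|w\|^2+h(Qw),\qquad w(a)=(s\mathbf 1,\ x_a).$$
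Then $F$ satisfies Assumption 1. Since $Qw(a)=p_a$ and $Qg_a=g_a$,
$$\nabla F(w(a))=\big(s\chi_a/\bar\chi_a,\ x_a+\eta\,x_a\phi_a\big).$$
Because $\delta_a(k_a)=0$, entry $k_a$ of this gradient is $0$ if $k_a\in D$ and $\pm(1+\eta)$ if $k_a\in E$. So $w(\cdot)$ is an $\epsilon$-path for $\epsilon=2\cdot\mathbf 1$. Finally,
$$\mathcal E(w(a))\ge F(w(a))-F(p_a)=\frac{s^2|D|}2\ge\frac{s^2}{32}\|\epsilon\|^2,$$
and $s^2=\eta^2\kappa WJ^2\ge c\Lambda(\kappa,P/\ell_0)$. ∎

## Appendix D: Proof of Theorem 2(c)

Again take $\mu=1$. We use five coordinates $(y,x)\in\mathbb R^4\times\mathbb R$. The others enter $F$ through half their squared norm and stay at zero.

Let $\psi(v)=\max_\lambda\{\lambda^\top v-\frac12\|\lambda\|^2\}$, where $\lambda$ ranges over the probability simplex in $\mathbb R^4$. Its gradient $\lambda(v)$ is the projection of $v$ onto the simplex. It is therefore 1-Lipschitz, and $\lambda_i(v)>0$ implies $v_i\ge\max_lv_l-1$. With $\Theta=(\kappa-1)/3$, define
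$$F(y,x)=\tfrac12(\|y\|^2+x^2)+\Theta\psi(v),\qquad v=y+\frac x{\sqrt\kappa}(1,1,-1,-1).$$
The linear map $(y,x)\mapsto v$ has squared norm $1+4/\kappa\le3$, so Assumption 1 holds. The minimizer is $y=-\Theta\mathbf 1/4$, $x=0$.

Group the steps that visit these five coordinates into consecutive blocks of six. When $y_i$ is visited, minimize exactly. When $x$ is visited, set it to $A\sqrt\kappa$ if this is the first step of its block, and to $-A\sqrt\kappa$ otherwise. Here $A\ge1$ is an absolute constant chosen below. This rule uses no future draws. It produces an $\epsilon$-path, where $\epsilon$ equals $(A+1)\sqrt\kappa$ on $x$ and zero elsewhere.

After an update of $y_i$ we have $y_i=-\Theta\lambda_i(v)\le0$. Consequently,
$$y_i=0\qquad\text{or}\qquad v_i\ge\max_lv_l-1.\tag{10}$$
Let $Z=-\min_iy_i\ge0$. Comparing $i$ with the other member of its pair $\{1,2\}$ or $\{3,4\}$ shows that $Z$ increases by at most $1$ per step.

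With probability $p=5^{-6}$, a block visits $x,y_3,y_4,x,y_1,y_2$ in this order. Let $Z$ be the value at the start of such a block. After its first step, $v_1\ge A-Z$. Then (10) gives
$$y_3,y_4\ge\min\{0,\,2A-1-Z\}\ge-Z.$$
The second half of the block does the same for $y_1,y_2$. The block therefore ends with $Z'\le(Z-2A+1)_+$.

Choose $\theta>0$ with $(1-p)e^{6\theta}\le1-p/2$, and then $A$ with $e^{-\theta(2A-1)}\le1/4$. Over one random block,
$$\mathbb E[e^{\theta Z'}\mid\text{past}]\le(1-p/4)e^{\theta Z}+1.$$
Since $Z$ starts at zero, $\mathbb Ee^{\theta Z}\le4/p$ at the end of every block. The times at which the five coordinates are drawn are independent of which of them is drawn. Hence $\mathbb EZ\le C$ at every step.

Strong convexity and Jensen's inequality now give
$$\liminf_a\mathbb E\,\mathcal E(w(a))\ge\tfrac12(\Theta/4-C)_+^2+\tfrac12A^2\kappa\ge c\kappa^2\ge c'\kappa\|\epsilon\|^2.\qquad∎$$

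## Appendix E: Proof of Theorem 3

In this proof, $O(\cdot)$ and $o(1)$ refer to $r\to\infty$ with the data, the network, and $T$ fixed. Let $v^r\in\mathbb R^P$ collect the averages in (2) at the start of sweep $r$, and let $\mathcal E_r=\mathcal E(v^r)$. Let $S_r$ be one plus the largest distance from $w^*$ of any nonfaulty iterate up to the end of sweep $r$.

All gradients used so far are $O(S_r)$. By (1) and (3), every nonfaulty iterate in sweep $r$ is within $o(1)S_r$ of $v^r$. For large $r$, it follows that $S_r\le\max\{S_{r-1},\,2+2\|v^r-w^*\|\}$. Hence $S_r^2=O(1+\max_{i\le r}\mathcal E_i)$.

Let $\bar\rho_r=\sum_{t=1}^T\rho(r+t-1)$. Summing (2) over a sweep, and using part 1 of Lemma 2 and Assumption 2, gives
$$v^{r+1}=v^r-\bar\rho_r\big(\nabla F(v^r)+d^r\big),\qquad|[d^r]_k|\le\operatorname{dev}_k(v^r)+o(1)S_r.$$
By (4), $\|d^r\|^2\le\|\epsilon\|^2+\mu\mathcal E_r+o(1)S_r^2$. Once $\bar\rho_r\le1/L$, smoothness gives
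$$\mathcal E_{r+1}\le\mathcal E_r-\frac{\bar\rho_r}2\big(\|\nabla F(v^r)\|^2-\|d^r\|^2\big).$$
Since $\|\nabla F\|^2\ge2\mu\mathcal E$,
$$\mathcal E_{r+1}\le\Big(1-\frac{\mu\bar\rho_r}2\Big)\mathcal E_r+\frac{\mu\bar\rho_r}2\Big(\frac{\|\epsilon\|^2}\mu+o(1)\big(1+\max_{i\le r}\mathcal E_i\big)\Big).$$

Once the $o(1)$ term is below $1/2$, the running maximum cannot exceed the larger of its current value and $1+2\|\epsilon\|^2/\mu$. Thus $\mathcal E_r$ and $S_r$ are bounded. As $\sum\bar\rho_r=\infty$, we conclude that $\limsup\mathcal E_r\le\|\epsilon\|^2/\mu$. The same bound holds for $w_j^r$, because $w_j^r-v^r\to0$. ∎

## Appendix F: Proof of Theorem 4

*Upper bounds.* Let $\xi_j$ be the sample mean at node $j$. On the complete graph, Jensen's inequality shows that (4) holds with $\beta=0$ and $\epsilon_k^2=q^{-1}\sum_j[\xi_j]_k^2$. Since $n/q\le2$, we have $\mathbb E\|\epsilon\|^2\le2\sigma^2/N$. On other graphs, replace $q$ by $1$. Theorems 1 and 3 then give the bounds.

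*Lower bounds.* For $d\in\mathbb R^n$ with mean $\bar d$, let $\Psi(d)=\max_{\pi\in\Pi}\pi^\top d$. Then
$$\bar d+\frac\alpha{2n}\|d-\bar d\mathbf 1\|_1\le\Psi(d)\le\frac2n\|d\|_1.\tag{11}$$
The right inequality follows from $1/q\le2/n$. For the left one, take $\pi_j=n^{-1}(1+\frac\alpha2(s_j-\bar s))$ with $s_j=\operatorname{sign}(d_j-\bar d)$. This vector lies in $\Pi$ because $1+\alpha\le n/q$.

Take $F$, $\epsilon$, and the path from Theorem 2(a) or (c), with $\|\epsilon\|=\alpha\sigma/(16\sqrt N)$. Let $\xi$ be a standard Gaussian scalar times $\sigma\epsilon/\|\epsilon\|$. Then
$$\partial_kf_j(w)=\partial_kF(w)-\frac{16}\alpha\,\epsilon_k\zeta_j,$$
where the $\zeta_j$ are independent standard Gaussians. If both $\Psi(\zeta)$ and $\Psi(-\zeta)$ are at least $\alpha/16$, every $\epsilon$-path is admissible.

By (11), this happens when $n^{-1}\|\zeta-\bar\zeta\mathbf 1\|_1\ge1/4$ and $|\bar\zeta|\le\alpha/16$. These two events are independent. The first variable has mean at least $1/2$ and second moment at most $1$, so the first event has probability at least $1/16$ by the Paley–Zygmund inequality. The second has probability at least $c\alpha$. On their intersection, Lemma 2 lets the attackers enforce the path. This proves both lower bounds for $T\to\infty$.

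For finite $T$, take $F=\frac\mu2\|w\|^2$ and let $\epsilon$, of the same norm, be supported on the first coordinate. The coordinates decouple, so all inner iterations of the first coordinate form one loop. Its step sizes tend to zero and are not summable, which is all that Appendix A uses. On the same event, broadcasting $\epsilon_1/\mu$ gives limiting excess risk at least $\|\epsilon\|^2/(2\mu)$. ∎

## Appendix G: Proof of Theorem 5

Here $\mu=1$, $\kappa=P+1$, and $\Lambda\asymp P^2$. Assumption 2 holds because each local Hessian has a positive diagonal almost surely. With $u=w-w^*$, we have $2\mathcal E(w)=u^\top Hu\ge\|u\|^2$.

**Step 1: The admissible points.** Represent each sample by a standard Gaussian $g\in\mathbb R^{P+1}$. Then $[x]_k=\sqrt2\,\theta_k^\top g$ and $x^\top w-y=\sqrt{\sigma^2+2\mathcal E(w)}\;v^\top g$ for unit vectors $\theta_k$ and $v=v(w)$. Therefore
$$\partial_kf_j(w)-\partial_kF(w)=\sqrt{\frac{2(\sigma^2+2\mathcal E(w))}N}\;v^\top Y_{jk},\qquad Y_{jk}=\frac1{\sqrt N}\sum_{i=1}^N\big((\theta_k^\top g_{ji})g_{ji}-\theta_k\big).$$
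For a unit vector $v$, the variable $v^\top Y_{jk}$ is centered, has variance in $[1,2]$, and has fourth moment at most $C$. Hölder's inequality gives $c\le\mathbb E|v^\top Y_{jk}|\le\sqrt2$. Define
$$\Xi_k=\sup_{\|v\|=1}\Big|\frac1n\sum_j|v^\top Y_{jk}|-\mathbb E|v^\top Y_{1k}|\Big|+\Big\|\frac1n\sum_jY_{jk}\Big\|.$$

By symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12], the $L^p$ norm of $\Xi_k$ is at most $C$ times that of $\|n^{-1}\sum_j\varepsilon_jY_{jk}\|$, where the $\varepsilon_j$ are independent signs. Given the signs, each entry of $n^{-1/2}\sum_j\varepsilon_jY_{jk}$ is a normalized sum of $nN$ independent centered subexponential variables. By Bernstein's inequality, its $L^p$ norm is at most $C\sqrt p$ for $2\le p\le n$. Thus $\|\Xi_k\|_{L^p}\le C\sqrt{Pp/n}$.

Take $p=2\log P$. Markov's inequality and a union bound show that, with probability at least $1-1/P$, all $\Xi_k$ are at most $C\sqrt{P\log P/n}$. For large $C_\alpha$, this is a sufficiently small multiple of $\alpha$. Applying (11) to $d_j=\pm v^\top Y_{jk}$ then gives $c\alpha\le\Psi(d)\le C$ for every $k$ and every unit $v$. Hence, for all $w$ and $k$,
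$$\operatorname{dev}_k(w)^2\le C\big(\sigma^2+\mathcal E(w)\big)/N,\tag{12}$$
$$|\partial_kF(w)|\le c'_\alpha\sqrt{(\sigma^2+\|u\|^2)/N}\ \Longrightarrow\ w\text{ is }k\text{-admissible}.\tag{13}$$

By (12), condition (4) holds with $\|\epsilon\|^2=C\sigma^2P/N$ and $\|\beta\|^2=CP/N$. Theorem 3 gives (a), and Theorem 1 gives the upper bound in (c).

**Step 2: The attack.** The path begins with exact coordinate minimization of $F$. This is admissible by (13), and it converges to $w^*$ by the argument of Appendix B with $d=0$.

After enough complete sweeps, restart the step count. Step $a\ge1$ now sets
$$[u]_{k_a}=p_a:=A_a\cos(a\vartheta),\qquad\vartheta=\frac{2\pi}{P+1},\qquad A_a=\min\{A_0e^{a/P^3},A_\infty\}.$$
Since $\sigma>0$, (13) shows that a whole neighborhood of $w^*$ is admissible for every coordinate. The first $P$ steps are therefore admissible if $A_0>0$ is small and the initial phase was long enough.

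For $a\ge P$, the entries of $u$ are $p_a,\dots,p_{a-P+1}$, so
$$\partial_{k_a}F(w(a))=p_a+\sum_{i=0}^{P-1}p_{a-i}.$$
A full period of the cosine sums to zero, whence $\sum_{i=0}^{P-1}\cos((a-i)\vartheta)=-\cos((a+1)\vartheta)$. Also, $0\le A_a-A_{a-i}\le A_ai/P^3$. It follows that
$$|\partial_{k_a}F(w(a))|\le A_a\Big(\vartheta+\frac1{2P}\Big)\le\frac{7A_a}P.$$
The squared cosines sum to $(P+1)/2$ over a period, so
$$\|u\|^2\ge A_a^2e^{-2/P^2}\,\frac{P-1}2\ge\frac{PA_a^2}4.$$

If $N\le(c'_\alpha)^2P^3/196$, these two bounds give the premise of (13) at every amplitude. Taking $A_\infty=\infty$ yields $\mathcal E(w(a))\ge PA_0^2e^{2a/P^3}/8$, which proves (b).

For arbitrary $N$, the premise of (13) holds with $A_\infty=c'_\alpha\sigma P/(7\sqrt N)$. The excess risk is then eventually at least $PA_\infty^2/8=c_\alpha\sigma^2P^3/N$, which completes (c). In both cases, Lemma 2 turns the admissible path into an attack. ∎
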